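# Exact Community-Participated Patrol in $O(n^{6/5+\varepsilon})$ Time, and in Almost Linear Time Given Gu's $k$-Set Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation agencies often send villagers on patrol beside professional rangers. Wu et al. (2025) modeled this as a security game on $n$ targets in which ranger effort is divisible and villagers are not, and solved it exactly in $O(n^4\log n)$ time. We give a deterministic exact algorithm that uses $O(n^{6/5+\varepsilon})$ arithmetic operations for any fixed $\varepsilon>0$. Given the planar $k$-set bound in a recent preprint of Gu, it needs only $O(n^{1+\varepsilon})$, which is optimal up to the $\varepsilon$. Zero-sum instances take $O(n\log n)$. These bounds do not depend on the payoffs or on the number of patrollers. Like the earlier exact algorithm, ours requires the attacker's reward to exceed the penalty at every target. We also extend the algorithm to target-specific effectiveness, where the general-sum bounds depend on how much the villager-to-ranger effectiveness ratio varies.

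## 1 Introduction

People who live near a protected area can add substantially to its patrol force, but they cannot be scheduled as rangers are. A ranger can rotate unpredictably among many sites, whereas a villager usually keeps to one site for a season. The agency must therefore allocate a divisible and an indivisible resource together, against a poacher who observes the result.

Wu et al. (2025) formalized this as the *Resources Allocation of Community Participated Patrol* (RACPP) problem. Their Two-Dimensional Binary Search (TDBS) reaches precision $\xi$ in $O(n^2\log(M/\xi))$ time, where $M$ bounds the input values. Their main result, the Hybrid Waterfilling algorithm, is exact and takes $O(n^4\log n)$ time when $M$ is polynomial in $n$. Both algorithms solve a separate allocation problem for each target that the poacher might attack.

We show that one curve answers all $n$ of these problems. The curve records the ranger effort needed to hold the poacher to a given utility *if the agency had one more villager*. Each target's optimum is found by intersecting it with a line. On the range that matters, the curve is a constant plus the sum of the $k$ smallest of $O(n)$ simple functions, however many villagers there are. We compute all the intersections together by geometric divide and conquer.

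| Algorithm | Solution | Time | Additional condition |
|---|---|---|---|
| TDBS (Wu et al.) | approximate | $O(n^2\log(M/\xi))$ | none |
| Hybrid Waterfilling (Wu et al.) | exact | $O(n^4\log n)$ | $M$ polynomial in $n$ |
| Theorem 4.1(a) | exact | $O(n^{6/5+\varepsilon})$ | none |
| Theorem 4.1(b) | exact | $O(n^{1+\varepsilon})$ | Gu's $k$-set bound |
| Theorem 4.1(c) | exact | $O(n\log n)$ | zero-sum payoffs |

An exact solution is thus asymptotically cheaper than the earlier approximate one. The last row covers the payoffs that Wu et al. used in their case study of a tiger habitat. Our results concern worst-case complexity, and we report no experiments.

## 2 Related Work

Solving one program per attacker response goes back to Conitzer and Sandholm (2006). With divisible resources alone, the waterfilling method of Kiekintveld et al. (2009) avoids this enumeration, because a single attacker utility is optimal for all targets that can be attacked. Villagers destroy that property. We know of no earlier improvement on the bounds of Wu et al. (2025).

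Our analysis uses levels in arrangements, which are dual to $k$-sets. Dey (1998) bounded a level of $m$ lines by $O(m^{4/3})$, building on the concave chains of Agarwal et al. (1998). He also treated consecutive levels and segments, and Lemma B.1 adapts his proof. A preprint by OpenAI (2026) gives a power saving, and a preprint by Gu (2026) gives an almost linear bound. We use Gu's theorem as a black box, in the form reported by Cao, Qi, and Wang (2027), and have not checked its proof. It affects only the running times for which it is named, and never correctness.

Our algorithmic tools are also established. We use parametric search (Megiddo 1983; Cole 1987) and partition trees (Matoušek 1992). Katoh and Tokuyama (2001) combined them to query a level without constructing it, and Lemma 4.6 follows their approach. Discarding lines inside vertical slabs is familiar from ham-sandwich algorithms (Lo, Matoušek, and Steiger 1994), and our discarding rule is a two-sided skyband (Papadias et al. 2005). Passing to a nearby level with few vertices is a standard device for approximate levels (Edelsbrunner and Welzl 1986; Agarwal, Gao, and Guibas 2002).

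## 3 Problem Formulation

There are targets $1,\dots,n$, a supply $r^p$ of ranger effort, and $V=r^v$ villagers. A *valid* strategy assigns effort $p_i\ge0$ and $v_i\in\mathbb N$ villagers to target $i$, with $\sum_i p_i\le r^p$ and $\sum_i v_i\le V$. The resulting coverage is
$$c_i=\min(e^p_ip_i+e^v_iv_i,\,1),\qquad e^p_i,e^v_i>0.$$
An attack on $i$ gives the defender and the attacker
$$U^d_i=R^d_ic_i+P^d_i(1-c_i),\qquad U^a_i=R^a_i(1-c_i)+P^a_ic_i,$$
where $R^d_i\ge0\ge P^d_i$ and $R^a_i\ge0\ge P^a_i$. The attacker maximizes $U^a_i$ and breaks ties in the defender's favor. The defender seeks a valid strategy of maximum utility. We assume $R^a_i>P^a_i$ throughout. Hybrid Waterfilling needs this too, since it divides by the difference.

**Definition 3.1.** The **exchange rate** at target $i$ is $e_i=e^v_i/e^p_i$. The **spread** is $\rho=e_{\max}/e_{\min}$, the ratio of the largest exchange rate to the smallest.

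In RACPP the effectiveness does not depend on the target, so $\rho=1$. We prove the lemmas for general $\rho$, for use in Section 5.

Time counts arithmetic operations, comparisons and floors at unit cost. As in Wu et al., floors serve to count the villagers that fit on a target. Implicit constants may depend on $\varepsilon$, and $x^+=\max(x,0)$.

## 4 Algorithms for RACPP

Section 4.1 reduces all targets to one curve, and Section 4.2 describes that curve compactly. Section 4.3 divides it into parts that are cheap to search. Section 4.4 assembles the algorithm.

### 4.1 One Extra Villager

The attacker can always secure $u_0=\max_iP^a_i$. Define the *demand* of target $i$ by
$$d_i(u)=w_i(R^a_i-u)^+,\qquad w_i=\frac1{e^p_i(R^a_i-P^a_i)}.$$
For $u\ge u_0$, we have $U^a_i\le u$ exactly when $p_i+e_iv_i\ge d_i(u)$. With $K$ villagers, the ranger effort needed to hold the attacker to $u$ is therefore
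$$F_K(u)=\min\Big\{\sum_i(d_i(u)-e_iv_i)^+ : \mathbf v\in\mathbb N^n,\ \sum_iv_i\le K\Big\}.$$
This function is continuous and nonincreasing.

**Definition 4.1.** The $j$-th **slot** of target $i$, for $j\ge1$, is $g_{ij}(u)=\min\big(e_i,(d_i(u)-(j-1)e_i)^+\big)$.

A slot is the effort saved by the $j$-th villager at $i$. The slots of a target are nonincreasing in $j$ and sum to its demand. Hence
$$F_K(u)=D(u)-\operatorname{top}_K\{g_{ij}(u)\},\tag{1}$$
where $D=\sum_id_i$ and $\operatorname{top}_K$ sums the $K$ largest members of a multiset. Each target has at most two distinct nonzero slot values. Weighted selection therefore evaluates (1), with a minimizing allocation, in $O(n)$ time.

**Definition 4.2.** Let $u^*=\min\{u\ge u_0:F_V(u)\le r^p\}$. Target $i$ is **inducible at $u$** if some valid strategy has $U^a_i=u=\max_jU^a_j$. Let $u_i$ be the least such $u$.

When $i$ is attacked and the attacker gets $u$, the defender gets
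$$W_i(u)=P^d_i+(R^d_i-P^d_i)\frac{R^a_i-u}{R^a_i-P^a_i}.$$
This is nonincreasing in $u$, so it suffices to find the numbers $u_i$.

**Lemma 4.1.** *Target $i$ is inducible at some utility if and only if $R^a_i\ge u^*$. If $P^a_i=u^*$, then $u_i=u^*$. If $P^a_i<u^*\le R^a_i$, put $m_i=\lfloor d_i(u^*)/e_i\rfloor$ and $h_i(u)=w_i(R^a_i-u)-m_ie_i$. Then*
$$u_i=\min\{u\ge u^*:F_{V+1}(u)+h_i(u)\le r^p\}.\tag{2}$$
*Given $u^*$ and $u_i$, a strategy inducing $i$ at $u_i$ can be found in $O(n)$ time.*

The proof is in Appendix A.1. The idea is that the attacked target must not be over-covered, so its partial slot $h_i$ is closed to villagers. When this restriction matters, it is equivalent to giving that slot to an imaginary extra villager and charging its value to the rangers.

### 4.2 A Compact Description of the Curve

A single threshold can be found quickly, even though $F_K$ may have very many breakpoints.

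**Lemma 4.2.** *For any spread, $u^*$ can be computed in $O(n\log n)$ time, and so can any one $u_i$.*

The proof is in Appendix A.2. This already gives an exact $O(n^2\log n)$ algorithm. To do better, we show that few slots change on the range where the $u_i$ are hard to find.

**Definition 4.3.** A **ramp** is a continuous, nonincreasing, piecewise linear function with at most two breakpoints.

**Lemma 4.3.** *In $O(n\log n+\rho)$ time we can find $\beta\ge u^*$ and the data below.*

1. *If $u_i>\beta$, then $u_i$ is the solution of $h_i(u)=r^p$.*
2. *If $\beta>u^*$, then $F_{V+1}=C+S$ on $[u^*,\beta]$. Here $C$ is a constant, and $S(u)$ is the sum of the $k$ smallest values of ramps $f_1,\dots,f_N$, with $1\le k<N=O(n+\rho)$.*

The proof is in Appendix A.3.

### 4.3 Dividing the Curve into Slabs

All intervals in this section are closed, nondegenerate, and contained in $[u^*,\beta]$. A ramp is *straight* on $I$ if it has no breakpoint in the interior of $I$. For straight ramps, say that $f_s$ *precedes* $f_t$ on $I$ if $f_s\le f_t$ on $I$ and, in case they coincide on $I$, also $s<t$. This is a strict partial order, and its relations persist on subintervals.

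**Definition 4.4.** A straight ramp is **high** on $I$ if at least $k$ ramps precede it, and **low** if it precedes at least $N-k$ ramps. All other ramps, straight or not, are **live**.

At an interior point of $I$, order the ramps by value and then by index. This order extends precedence, so low ramps are among the first $k$ and high ramps are not. Let $A_I$ be the sum of the low ramps, which is affine on $I$, and let $k_I$ be $k$ minus their number. By continuity, on all of $I$,
$$S=A_I+(\text{sum of the }k_I\text{ smallest live ramps}).\tag{3}$$

**Lemma 4.4.** *The data in (3) for $[u^*,\beta]$ can be computed in $O(N\log N)$ time. An interval with $m\ge1$ live ramps can be split in two, and the data for both parts computed, in $O(m\log^2N)$ time. Repeated splitting produces a tree of depth $O(\log N)$.*

The proof is in Appendix B.1. To bound the size of this tree, we show that few disjoint intervals can have many live ramps. One of our two estimates uses the following result. A *$j$-set* of a planar point set is a subset of $j$ points that a line strictly separates from the rest.

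**Gu's bound** (Gu 2026, Theorem 1.3). *For every $\delta>0$, a set of $m$ points in general position in the plane has $O_\delta(mj^\delta)$ $j$-sets, for $1\le j\le m/2$.*

**Lemma 4.5.** *Suppose that $s$ intervals have disjoint interiors and each has at least $m\ge10$ live ramps. Then $s=O((N/m)^{4/3})$. Given Gu's bound, also $s=O(N^{1+\varepsilon}/m)$.*

The proof is in Appendix B.2. Once few ramps are live, a target can be handled without reading all of them.

**Lemma 4.6.** *Suppose that on an interval, $S$ is given as an affine function plus the sum of the $k'$ smallest of at most $\tau$ ramps. Suppose these ramps have $O(\sqrt\tau)$ interior breakpoints in total. After $O(\tau\log\tau)$ preprocessing, any threshold (2) that lies in the interval can be computed in $O(\tau^{1/2+\varepsilon})$ time.*

The proof is in Appendix B.3.

### 4.4 An Exact Algorithm: Shared Curve Search

> **Algorithm 1: Shared Curve Search**
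>
> **Input:** an instance and a leaf size $\tau\ge10$. **Output:** an optimal valid strategy.
>
> 1. Compute $u^*$ and discard the targets with $R^a_i<u^*$.
> 2. Set $u_i=u^*$ if $P^a_i=u^*$ or $F_{V+1}(u^*)+h_i(u^*)\le r^p$.
> 3. Apply Lemma 4.3. For each unresolved $i$ with $F_{V+1}(\beta)+h_i(\beta)>r^p$, solve $h_i(u_i)=r^p$. If all targets are resolved, go to Line 7.
> 4. Split $[u^*,\beta]$ by Lemma 4.4 until every leaf has at most $\tau$ live ramps.
> 5. Cut the leaves at every $\lceil\sqrt\tau\rceil$-th entry of the sorted list of all ramp breakpoints. Preprocess the resulting *slabs* by Lemma 4.6, and evaluate $F_{V+1}$ at their endpoints using (3).
> 6. For each unresolved $i$, find a slab containing $u_i$ by binary search, and compute $u_i$ by Lemma 4.6.
> 7. Choose $i$ maximizing $W_i(u_i)$ and return its strategy from Lemma 4.1.

**Theorem 4.1.** *Fix $\varepsilon>0$. For RACPP with $R^a_i>P^a_i$ at every target, an optimal valid strategy can be computed deterministically in*

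- *(a) $O(n^{6/5+\varepsilon})$ time;*
- *(b) $O(n^{1+\varepsilon})$ time, given Gu's bound;*
- *(c) $O(n\log n)$ time, if $R^d_i=-P^a_i$ and $P^d_i=-R^a_i$ for all $i$.*

*In (a) and (b), the algorithm also finds $u_i$ for every inducible target.*

*Proof.* By Lemmas 4.1–4.4 and 4.6, Algorithm 1 finds every $u_i$. The binary search is valid because $F_{V+1}+h_i$ is decreasing. Any valid strategy induces its attacked target $i$ at some $u\ge u_i$, so it earns at most $W_i(u_i)$. By the tie-breaking rule, the returned strategy earns at least $\max_iW_i(u_i)$. It is therefore optimal.

Lines 1–3 and 7 take $O(n\log n+\rho)$ time. Let $Z$ be the total number of live ramps over all split nodes, and let $Q$ be the number of slabs. Lines 4–6 take
$$O\big((N+Z)\log^2N+Q\tau\log\tau+n(\log N+\tau^{1/2+\varepsilon})\big).\tag{4}$$
Nodes of equal depth have disjoint interiors. Group the split nodes of each depth by their number of live ramps, in ranges $[2^j\tau,2^{j+1}\tau)$, and apply Lemma 4.5 to each group.

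For (a), the first estimate of that lemma gives geometric sums, so
$$Z=O(N^{4/3}\tau^{-1/3}\log N),\qquad Q=O\big(1+(N/\tau)^{4/3}\log N+N/\sqrt\tau\big).$$
Take $\tau=10+\lceil N^{2/5}\rceil$. Then $Z$ and $Q\tau$ are $O(N^{6/5}\log N)$, so (4) is $O((n+\rho)^{6/5+\varepsilon})$.

For (b), take $\tau=10$. The second estimate gives $Z,Q=O(N^{1+\varepsilon/2}\log^2N)$, so (4) is $O((n+\rho)^{1+\varepsilon})$. Setting $\rho=1$ proves (a) and (b).

For (c), the defender's utility is $-\max_jU^a_j$. Compute $u^*$ by Lemma 4.2 and return an allocation attaining $F_V(u^*)$. ∎

Reading the input takes $\Omega(n)$ time, so the exponent in (b) is optimal up to $\varepsilon$. The next result, proved in Appendix C, shows that a geometric problem of this kind is contained in RACPP itself.

**Proposition 4.1.** *Given $N$ affine functions and $1\le k\le N$, let $S$ be the pointwise sum of the $k$ smallest. Deciding whether $S(x_i)\le y_i$ for at least one of $q$ given points $(x_i,y_i)$ reduces in linear time to RACPP with $N+q$ targets.*

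## 5 Extensions for Practical Constraints

Terrain can make a patrol more effective at one target than at another. Our lemmas allow this for both kinds of patroller.

**Theorem 5.1.** *Suppose that $R^a_i>P^a_i$ for all $i$ and that effectiveness is positive and target-specific, with spread $\rho$. An optimal valid strategy can be computed in $O((n+\rho)^{6/5+\varepsilon})$ time, and in $O((n+\rho)^{1+\varepsilon})$ time given Gu's bound. Regardless of $\rho$, it can be computed in $O(n^2\log n)$ time, and in $O(n\log n)$ time for zero-sum payoffs.*

*Proof.* The proof of Theorem 4.1 gives the first, second and fourth bounds. For the third, apply Lemma 4.2 to every target. ∎

Wu et al. suggest keeping the outer search of TDBS in this setting. That search places as many villagers as possible on the attacked target, which can now be suboptimal. Take two targets with $R^a_i=1$, $P^a_i=R^d_i=0$ and $\mathbf P^d=(-1,-10)$. There is one ranger with $e^p=0.5$ and one villager with $\mathbf e^v=(0.1,0.5)$.

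For target 1, the search places the villager there, reaches coverage $(0.3,0.3)$, and obtains $-0.7$. For target 2 it obtains $-5$. Yet placing the ranger at target 1 and the villager at target 2 induces target 1 with utility $-0.5$. Lemma 4.1 avoids the difficulty because it only bounds $v_i$ from above.

## References

- Agarwal, P. K.; Aronov, B.; Chan, T. M.; and Sharir, M. 1998. On levels in arrangements of lines, segments, planes, and triangles. *Discrete Comput. Geom.* 19.
- Agarwal, P. K.; Gao, J.; and Guibas, L. J. 2002. Kinetic medians and kd-trees. *ESA*.
- Cao, Y.; Qi, H.; and Wang, H. 2027. An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions. arXiv:2612.48367.
- Cole, R. 1987. Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM* 34.
- Conitzer, V.; and Sandholm, T. 2006. Computing the optimal strategy to commit to. *EC*.
- Dey, T. K. 1998. Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.* 19.
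- Edelsbrunner, H.; and Welzl, E. 1986. Constructing belts in two-dimensional arrangements with applications. *SIAM J. Comput.* 15.
- Gu, Q. 2026. Planar $k$-sets and halving lines: the exponent is one. Preprint, Hexagon 2612.02442v1.
- Katoh, N.; and Tokuyama, T. 2001. Notes on computing peaks in $k$-levels and parametric spanning trees. arXiv:cs/0103024.
- Kiekintveld, C.; Jain, M.; Tsai, J.; Pita, J.; Ordóñez, F.; and Tambe, M. 2009. Computing optimal randomized resource allocations for massive security games. *AAMAS*.
- Lo, C.-Y.; Matoušek, J.; and Steiger, W. 1994. Algorithms for ham-sandwich cuts. *Discrete Comput. Geom.* 11.
- Matoušek, J. 1992. Efficient partition trees. *Discrete Comput. Geom.* 8.
- Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30.
- OpenAI. 2026. A power saving for planar halving lines. Preprint, github.com/openai/math.
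- Papadias, D.; Tao, Y.; Fu, G.; and Seeger, B. 2005. Progressive skyline computation in database systems. *ACM Trans. Database Syst.* 30.
- Wu, Y.; Xu, Y. E.; Zhang, X.; Liu, D.; Zhu, S.; and Fang, F. 2025. Improving community-participated patrol for anti-poaching. *AAAI*. arXiv:2412.10799.

## A Missing Proofs in Sections 4.1 and 4.2

We use parametric search in the following form.

**Fact 1** (Megiddo 1983; Cole 1987). *Suppose we are given $m$ affine functions, an interval containing an unknown point $x^*$, and a test for "$x^*\le x$". With $O(\log m)$ tests and $O(m\log m)$ further time, we can find a subinterval containing $x^*$ in whose interior the order of the functions is constant, together with that order.*

### A.1 Proof of Lemma 4.1

Every valid strategy has $\max_jU^a_j\ge u^*$ and $U^a_i\le R^a_i$. Thus $R^a_i\ge u^*$ is necessary, and no target is inducible below $u^*$. If $P^a_i=u^*$, an allocation attaining $F_V(u^*)$ has $P^a_i\le U^a_i\le u^*$, so it induces $i$ at $u^*$.

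Now let $P^a_i<u^*\le R^a_i$. The zero $z$ of $h_i$ lies in $[u^*,R^a_i]$. Fix $u\in[u^*,z]$. Then $d_i(u)=m_ie_i+h_i(u)$ with $0\le h_i(u)<e_i$. Since $P^a_i<u\le R^a_i$, the condition $U^a_i=u$ is equivalent to $p_i+e_iv_i=d_i(u)$. This can be met with $p_i\ge0$ exactly when $v_i\le m_i$.

Let $G$ be the multiset of all slot values at $u$, and let $\sigma=g_{i,m_i+1}(u)=h_i(u)$. All later slots of $i$ are zero. The least ranger effort that induces $i$ at $u$ is therefore $D(u)-\operatorname{top}_V(G\setminus\{\sigma\})$. We claim that
$$\operatorname{top}_V(G\setminus\{\sigma\})=\min\big(\operatorname{top}_VG,\ \operatorname{top}_{V+1}G-\sigma\big).$$
Let $\lambda$ be the $(V+1)$-st largest member of $G$. The second term exceeds the first by $\lambda-\sigma$. The left side equals the second term if $\sigma\ge\lambda$, and the first otherwise. This proves the claim.

By (1), the required effort is $\max(F_V(u),F_{V+1}(u)+h_i(u))$. The first entry is at most $r^p$, since $u\ge u^*$. Hence, on $[u^*,z]$, inducibility is equivalent to the inequality in (2). That inequality holds at $z$, because $F_{V+1}(z)\le F_V(z)\le r^p$. This proves inducibility and (2).

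To obtain the strategy, select the $V$ largest slots at $u_i$ other than $\sigma$. Let $v_j$ count the selected nonzero slots of target $j$, and set $p_j=(d_j(u_i)-e_jv_j)^+$. ∎

### A.2 Proof of Lemma 4.2

Both tasks ask for $x^*=\min\{u\ge a:F_K(u)+h(u)\le r^p\}$, where $(K,a,h)$ is $(V,u_0,0)$ or $(V+1,u^*,h_i)$. In both cases $x^*\le\max_jR^a_j$, and we can test $x^*\le x$ in $O(n)$ time. After testing $a$, we may assume $x^*>a$, so that $F_K(x^*)+h(x^*)=r^p$.

Renumber the targets so that $e_1\ge\dots\ge e_n$. Put $e_{n+1}=0$ and $\Phi_t=\sum_{j\le t}d_j/e_j$. Binary search among the $R^a_j$ gives an interval containing $x^*$ on which every demand is affine. Search next among the at most $2n$ points where a nonconstant $\Phi_t$ equals $K\pm n$. We get an interval $J\ni x^*$ on which no $\Phi_t-(K\pm n)$ changes sign.

Let $t$ be the least index with $\Phi_t\ge K+n$ on $J$, or $t=n+1$ if there is none. At each point of $J$, at least $K$ slots have value at least $e_t$. For $t\le n$ this holds because $\sum_{j\le t}\lfloor d_j/e_j\rfloor\ge K$, and for $t=n+1$ it is trivial. Slots of targets $j\ge t$ are at most $e_t$. Thus, on $J$,
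$$F_K=D-Ke_t-\operatorname{top}_K\{(g_{jl}-e_t)^+:j<t,\ l\ge1\},\tag{5}$$
where the last term is zero if $t=1$.

We next arrange that $\Phi_{t-1}$ varies by at most $2n$ on $J$. We know that $\Phi_{t-1}\le K+n$ there, so this already holds if $\Phi_{t-1}\ge K-n$ on $J$.

Otherwise $\Phi_{t-1}\le K-n$ on $J$, and the targets $j<t$ have at most $K$ nonzero slots. Then (5) becomes
$$F_K=\sum_{j\ge t}d_j-Ke_t+\sum_{j<t}\sum_l\min(g_{jl},e_t).$$
If $t=n+1$, this is zero and we solve for $x^*$ directly. If $t\le n$, each inner sum lies between $e_td_j/e_j$ and $e_t(d_j/e_j+1)$. Hence
$$H\le F_K+h\le H+ne_t,\qquad\text{where }H=e_t\Phi_{t-1}+\sum_{j\ge t}d_j-Ke_t+h.$$
Restrict $J$ to the part where the affine function $H$ lies in $[r^p-ne_t,\,r^p]$. This part contains $x^*$. Every summand of $H$ is nonincreasing, so $\Phi_{t-1}$ varies on it by at most $n$.

The nonconstant functions $d_j/e_j$ with $j<t$ now take integer values at no more than $3n$ points of $J$. Binary search among these points. Afterwards each target $j<t$ has a fixed number of slots equal to $e_j$, one affine slot, and zeros. Apply Fact 1 to the affine slots and the constants $e_1,\dots,e_t$. On the resulting interval, (5) is a known affine function, and we solve for $x^*$. We used $O(\log n)$ tests and $O(n\log n)$ other work. ∎

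### A.3 Proof of Lemma 4.3

Put $K=V+1$ and $\Phi=\sum_jd_j/e_j$. Let $\beta$ be the least $u\ge u^*$ with
$$\Phi(u)\le(\Phi(u^*)-2n-\rho)^+.$$
It can be found by sorting the $R^a_j$. By continuity, $\Phi(u^*)-\Phi(\beta)\le2n+\rho$, with equality if $\Phi(\beta)>0$.

**Part 1.** If $F_K(\beta)=0$, then $F_K$ vanishes beyond $\beta$, and the claim follows from (2). Suppose $F_K(\beta)>0$, so that $\Phi(\beta)>0$. We show that every $u_i$ is at most $\beta$. The integers
$$\delta_j=\lfloor(d_j(u^*)-d_j(\beta))/e_j\rfloor$$
have sum $\delta\ge n+\rho$. Take $\mathbf v$ attaining $F_K(u^*)$, raise the utility to $\beta$, and withdraw $\min(v_j,\delta_j)$ villagers from each target $j$.

Put $t_j=(\delta_j-v_j)^+$. The uncovered demand at $j$ falls by at least $e_jt_j$. Indeed, if $t_j=0$, the demand drops by at least the amount withdrawn. If $t_j>0$, the uncovered demand goes from $d_j(u^*)-e_jv_j$ to $d_j(\beta)\le d_j(u^*)-e_j\delta_j$.

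Reassign the $\delta-\sum_jt_j$ withdrawn villagers, one at a time, to targets with uncovered demand. Such a target always exists because $F_K(\beta)>0$. Each step saves at least $e_{\min}$ or clears a target, and the latter happens at most $n$ times. Therefore
$$F_K(\beta)\le F_K(u^*)-(\delta-n)e_{\min}\le r^p-e_{\max}.$$
Since $h_i(\beta)\le h_i(u^*)<e_{\max}$, equation (2) gives $u_i\le\beta$.

**Part 2.** Let $X$ consist of the slots $g_{jl}$ with $\lfloor d_j(\beta)/e_j\rfloor<l\le\lceil d_j(u^*)/e_j\rceil$. These are ramps, and $k=|X|$ satisfies $1\le k\le4n+\rho$.

All other slots are constant on $[u^*,\beta]$. They comprise $\lfloor d_j(\beta)/e_j\rfloor$ copies of each $e_j$ and infinitely many zeros. Write them as $\gamma_1\ge\gamma_2\ge\cdots$, stored by multiplicities, and put $K'=\min(K,k)$.

At any $u\in[u^*,\beta]$, the $K$ largest slots can be chosen to include $\gamma_1,\dots,\gamma_{K-K'}$ and no $\gamma_l$ with $l>K$. The other $K'$ are the largest among the $N=k+K'$ ramps in
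$$X\cup\{\gamma_{K-K'+1},\dots,\gamma_K\}.$$
By (1), $F_K$ is the sum of the $k$ smallest of these ramps plus $C=\sum_{l>K}\gamma_l$. ∎

## B Missing Proofs in Section 4.3

The *supporting lines* of a ramp are the at most three lines that contain its pieces. We identify the line $\phi(x)=\alpha x+\gamma$ with the *dual point* $(\alpha,\gamma)$.

### B.1 Proof of Lemma 4.4

**Updating the live set.** Let $L$ be the live set of $I$, let $I'\subseteq I$, and let $f\in L$ be straight on $I'$. We claim that $f$ is high on $I'$ exactly when at least $k_I$ members of $L$ precede it on $I'$.

Suppose that $k_I$ members do. Then $f$ is outside the first $k$ at every interior point of $I'$. Hence the $k-k_I$ low ramps of $I$ also precede $f$ on $I'$, and $f$ is high.

Conversely, suppose $f$ is high on $I'$. Take the first $k$ of its predecessors in a linear extension of precedence. Each has fewer than $k$ predecessors, so it is not high on $I'$, and hence not high on $I$. At most $k-k_I$ of them are low on $I$, so at least $k_I$ lie in $L$.

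Symmetrically, $f$ is low on $I'$ exactly when it precedes at least $|L|-k_I$ members of $L$. Precedence is dominance between the pairs of endpoint values. Sorting and a balanced search tree therefore give all counts in $O(m\log N)$ time. For the root, apply the same counting to all ramps.

**Choosing the split.** Let $\chi(I)$ count the pairs of supporting lines of live ramps that cross over the interior of $I$. If $\chi(I)=0$, the live ramps are straight and totally ordered by precedence. The criteria above, with $I'=I$, then make each of them low or high. So $m\ge1$ implies $\chi(I)>0$.

Split $I$ at the median abscissa $x^*$ of these crossings. Counting inversions tests $x^*\le x$ in $O(m\log N)$ time. Fact 1, applied to the supporting lines, then returns an interval with $x^*$ as an endpoint in $O(m\log^2N)$ time. Live sets only shrink, so each child has at most $\chi(I)/2$ crossings. Since $\chi\le(3N)^2$ at the root, the depth is $O(\log N)$. ∎

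### B.2 Proof of Lemma 4.5

For the analysis only, replace $f_t$ by $f_t+\eta_t$, with generic and sufficiently small $0<\eta_1<\dots<\eta_N$. The supporting lines are then distinct, and no three are concurrent. Also, no two ramps meet at the abscissa of a breakpoint, at $u^*$ or $\beta$, or at an endpoint of a given interval. If one perturbed straight ramp lies below another throughout a given interval, then the first original ramp precedes the second there.

A *$j$-swap* is a crossing of the ramps of ranks $j$ and $j+1$, and $j$ is its *level*. We first bound the number of swaps among the perturbed ramps.

**Lemma B.1.** *Any $B\ge1$ levels contain $O(N^{4/3}B^{2/3})$ swaps in total.*

*Proof.* Draw a graph on the at most $3N$ dual points of the supporting lines. For each swap, join its two lines by a segment. The graph is simple, and no edge passes through a vertex. Two edges cross only if some line passes through both swap points, with slope strictly between the two slopes at each of them.

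For a level $j$, trace the $j$ lowest ramps from left to right. At each $j$-swap, continue from the departing ramp along the entering one, which is a concave turn. Cut the resulting $j$ curves wherever they pass through a ramp breakpoint. This yields at most $3N$ concave chains, and every $j$-swap is a corner of one of them. Each crossing point of two ramps lies on at most two chains of the level.

A crossing of graph edges thus gives chains $\Gamma,\Gamma'$ and a line above both that touches them only at corners $p\in\Gamma$ and $p'\in\Gamma'$. For fixed $\Gamma,\Gamma'$, these segments $pp'$ are distinct edges of the upper hull of $\Gamma\cup\Gamma'$. Their open horizontal ranges are therefore disjoint, and at most four of them contain the abscissa of an end of $\Gamma$ or $\Gamma'$.

Over each remaining range, both chains are defined and their vertical order reverses. Their first meeting point in the range is a crossing of two ramps. Charge the graph crossing to this point and the pair of chains.

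The ramps have $O(N^2)$ crossing points, and each lies on at most $2B$ chains. So the graph has at most $4(3NB)^2+O(N^2)(2B)^2=O(N^2B^2)$ crossings. The crossing lemma says that a simple graph with $\nu$ vertices and $E\ge4\nu$ edges has at least $E^3/(64\nu^2)$ crossings. The bound follows. ∎

**Lemma B.2.** *Given Gu's bound, each level contains $O(N^{1+\varepsilon})$ swaps.*

*Proof.* First consider $m\le N$ lines, no three concurrent. Each $j$-swap decreases the sum of the slopes of the $j$ lowest lines. The successive lowest sets are therefore distinct $j$-sets of the dual points. They survive a small perturbation into general position, and complementation handles $j>m/2$. So each level has at most $\kappa m$ swaps, where $1\le\kappa=O_\delta(N^\delta)$.

Now fix a level $j$ of the ramps and an integer $q\ge1$, and put $\Delta=\lceil(2N+1)^{1/q}\rceil$. Build a tree of intervals of depth $q$. An interval $I$ with $b(I)$ interior breakpoints is cut at their quantiles into at most $\Delta$ children, each with at most $b(I)/\Delta$ interior breakpoints. Every depth has at most $2N+1$ intervals, and at depth $q$ all ramps are straight.

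Call a ramp *mobile* on $I$ if it takes part in a $j$-swap over $I$, and let $a(I)$ count these ramps. Every other ramp stays inside or stays outside the $j$ lowest. So the $j$-swaps over $I$ are the $j'$-swaps of the mobile ramps, for one fixed $j'$.

Let $\Lambda$ be the set of mobile ramps that are straight on $I$, and write $b=b(I)$. It omits at most $b$ mobile ramps. A member of $\Lambda$ about to take part in a $j$-swap therefore has rank in $[j'-b,\,j'+1]$ within $\Lambda$. At the left end of a child, at most $b+2$ members have such a rank. Any other member must enter this range through one of its two boundary levels in $\Lambda$. Hence
$$\sum_{I'\text{ child of }I}a(I')\le\Delta(2b+2)+2\kappa\,a(I).$$
The totals $a_t$ at depth $t$ thus satisfy $a_0\le N$ and $a_{t+1}\le2\kappa a_t+O(\Delta N)$. The number of $j$-swaps is at most
$$\kappa a_q=O_{q,\delta}\big(N^{1+1/q+(q+1)\delta}\big).$$
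Take $q=\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/(2q+2)$. ∎

We now prove Lemma 4.5. Put $b=\lfloor m/10\rfloor$. At most $2N/b$ of the given intervals have more than $b$ interior breakpoints. Let $I$ be one of the others.

Suppose some level $j\in[k+2b,k+3b)$ has at most $b$ swaps over $I$. If $j<N$, then at least $j-2b\ge k$ straight ramps stay among the $j$ lowest throughout $I$. At least $N-j-2b$ straight ramps stay outside, and all of these are high. Thus fewer than $k+5b$ ramps are not high. If $j\ge N$, this conclusion is trivial.

Symmetrically, if some level in $(k-3b,k-2b]$ has at most $b$ swaps over $I$, then more than $k-5b$ ramps are low. The two conclusions together would leave fewer than $10b\le m$ live ramps. So in one of the two ranges, all $b$ levels have more than $b$ swaps over $I$.

The same $2b$ levels therefore contain at least $(s-2N/b)b^2$ swaps in total. Lemma B.1 bounds this number by $O(N^{4/3}b^{2/3})$. Given Gu's bound, Lemma B.2 bounds it by $O(bN^{1+\varepsilon})$. We may assume $m\le N$, and both claims follow. ∎

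### B.3 Proof of Lemma 4.6

**Fact 2** (Matoušek 1992). *For fixed $\delta>0$, any $m$ planar points can be stored in $O(m\log m)$ time at the leaves of a tree of constant degree and depth $O(\log m)$. Each node has a cell containing its points. A cell is a relatively open convex polygon with $O(1)$ vertices, a segment, or a point, and the cell of a leaf is its point. For any line, the search that expands a node only when the line meets its cell without containing it visits $O(m^{1/2+\delta})$ nodes.*

The case $k'=0$ is trivial. Otherwise, build this tree with $\delta=\varepsilon/2$ on the distinct dual points of the straight ramps. At each node, store the number of its ramps, their sum, and one representative. Handle the $O(\sqrt\tau)$ other ramps individually, as extra leaves holding the affine piece valid at the current abscissa. Put $\mu=\tau^{1/2+\delta}$.

**Counting.** Given $x$ and an affine function $\psi$, search the tree with the line $\{\phi:\phi(x)=\psi(x)\}$. The search divides the ramps into $O(\mu)$ groups, each wholly below, equal to, or above $\psi$ at $x$. At each depth, it needs only the order at $x$ of $\psi$ and $O(\mu)$ cell vertices, which are themselves affine functions.

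**Evaluating $S$.** Let $\lambda$ be the unknown $k'$-th smallest ramp value at $x$. Simulate the search with the line $\{\phi:\phi(x)=\lambda\}$, one depth at a time. At each depth, sort the relevant vertices at $x$ and locate $\lambda$ among them by binary search. Each comparison with $\lambda$ is decided by one counting query.

At the end we know the number $l$ and the affine sum $\Sigma$ of the ramps below $\lambda$, and an affine piece $f$ with $f(x)=\lambda$. The affine function $\Sigma+(k'-l)f$ equals the sum of the $k'$ smallest ramps at $x$. Apart from the choice of pieces, the procedure depends on $x$ only through $O(\log^3\tau)$ sorts of $O(\mu)$ affine functions. It takes $O(\mu\log^4\tau)$ time.

**Finding $u_i$.** An evaluation of $S$ tests whether $u_i\le x$. First search among the breakpoints, so that all pieces are fixed. Then run the evaluation procedure with every sort carried out by Fact 1, for $x^*=u_i$. This run is valid at every interior point of the final interval. By continuity, it gives an affine formula for $S$ on that whole interval, and one linear equation gives $u_i$. There are $O(\log^4\tau)$ tests, so the time is $O(\mu\log^8\tau)=O(\tau^{1/2+\varepsilon})$. ∎

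## C Missing Proof in Section 4.4

**Proof of Proposition 4.1.** Change the abscissa affinely so that all $x_i\in[0,1]$. Add a common affine function to the given functions $\ell_j$ and rescale them, updating the $y_i$, so that each $\ell_j$ is strictly decreasing with values in $(0,1/(4k))$ on $[0,1]$. Then $0<S<1/4$ there, so clipping each $y_i$ to $[0,1/4]$ preserves the answer.

Set $e^v=1$, $e^p=3/4$, $r^p=1$ and $V=N+q-k-1$. A strictly decreasing affine function $\phi$ with values in $(0,1)$ on $[0,1]$ defines a target with $R^a=\phi^{-1}(0)>0$ and $P^a=\phi^{-1}(1)<0$. Holding this target to $u\in[0,1]$ requires coverage $\phi(u)$.

Create a target for each $\ell_j$, with both defender payoffs zero. For each point, create a target with
$$\phi_i(u)=\tfrac34-y_i-\sigma(u-x_i),\qquad P^d_i=0,\qquad R^d_i=1/(\tfrac34-y_i).$$
Choose $\sigma\in(0,1/8]$ with $1-1/(4\sigma)<\ell_1^{-1}(1)$. Then $\phi_i\in[3/8,7/8]$ on $[0,1]$. Also, every point target has a smaller $P^a$ than the target of $\ell_1$, so it cannot be a best response if it holds a villager.

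The game has value at least 1 exactly when some point target $i$ can be a best response with coverage at least $3/4-y_i$. In that case rangers supply this coverage, and every other target is held to $x_i$. At least $k$ of the other targets have no villager, and they need total ranger coverage at least $S(x_i)$. Only $3/4$ is available, so $S(x_i)\le y_i$.

Conversely, suppose $S(x_i)\le y_i$. Use rangers to hold target $i$ and the $k$ cheapest function targets to exactly $x_i$, and put a villager on every other target. Then $i$ is a best response and gives the defender 1. ∎
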